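# How Many False Discoveries Does Dependence Save in Directional Data Stream Diagnosis?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors in a production system are dependent in two ways: their faults cluster, and their measurement errors are correlated. We determine how much each kind of dependence reduces the minimal expected number of false discoveries when both directional missed discovery rates are held fixed. The setting is the three-state hidden Markov model with known parameters, positive transition probabilities, normal errors and a growing number $n$ of out-of-control observations. With uncorrelated errors, clustering saves only a constant factor, given by Kullback–Leibler divergences between rows of the transition matrix. Now suppose that the shift densities are regular and positive on their half-lines. For every well-conditioned correlation matrix $(\sigma_{ij})$ of $m$ streams, the logarithm of the saving has the order of $m^{-1}\sum_{i\ne j}\min(\log n,n\sigma_{ij}^2)$, up to an additive constant. For stationary errors with regularly decaying correlations, and shift densities that do not vanish at zero, we find the leading constant and a procedure that attains it. The saving is then a power of $n$ for banded correlation, and $\exp\{(1+o(1))\pi_0(\log n)^2/(2\log(1/|\rho|))\}$ for first-order autoregression with coefficient $\rho$ and null proportion $\pi_0$. Under banded correlation, stronger clustering can increase the number of false discoveries.

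**Keywords:** correlated errors, fault classification, hidden Markov models, large-scale testing, missed discovery rate.

## 1 Introduction

After a control chart has signaled, an engineer must decide which data streams are out of control (OC), and in which direction. Every in-control (IC) stream that is flagged wastes an inspection. The simplest diagnosis compares each stream with two thresholds. A more elaborate one also consults the other streams, which requires a joint model. It is useful to know what this effort can return, and which part of the joint model deserves it.

He, Kang, Xiang and Qiu (2024) minimized the expected number of false discoveries (EFD) under separate constraints on the missed positive and negative shifts. Their model contains a transition matrix for the fault states and a covariance matrix for the errors. Following Sun and Cai (2009), they computed posterior probabilities by the forward-backward recursion, which uses the first matrix and is exact when the second is diagonal. Their simulations show gains over the method of Xiang et al. (2021), which is designed for independent streams. The size of the attainable gain was not determined.

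Several authors have studied correlated errors in related problems. Xie et al. (2011) described the oracle for false discovery rate control under dependence. Heller and Rosset (2021) and Karmakar et al. (2022) showed numerically that joint posterior probabilities can be much more powerful than marginal ones. Rabinovich et al. (2020) gave lower bounds for particular dependence structures, and Ghosh and Chakrabarti (2026) evaluated a Bayes oracle for sparse signals under one-factor dependence. The closest theory concerns rare signals. Hall and Jin (2010) showed that correlation rescales the detection boundary by the diagonal of the precision matrix. Jin et al. (2014) obtained optimal variable selection rates that account for cancellation among nearby signals. These results do not give the saving when a fixed proportion of the streams has shifted.

In this article, we compute that saving as the number of OC observations grows. Clustering alone is worth a bounded factor. If shifts of all sizes are possible, the worth of error correlation is governed by one explicit function of the correlation matrix, for all well-conditioned matrices. Any fixed nonzero stationary correlation in this class saves an unbounded factor, of which the forward-backward procedure recovers only a constant. Yet, in contrast to the rare-signal theory, it does not improve the exponential rate of the EFD. The reason is that a neighbor's shift can hide the trace left by a large error. With positive correlations, the hiding shift has the opposite direction.

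Section 2 presents the results and a procedure. Section 3 evaluates them for the transition matrices of He et al. (2024). Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Proposed Methodology

Subsection 2.1 defines the saving, Subsection 2.2 determines its order, and Subsection 2.3 gives its leading constant.

### 2.1 Problem Formulation

The states $\theta_1,\dots,\theta_m\in\{0,\pm1\}$, $m\ge2$, form a Markov chain with transition matrix $\mathcal T=(a_{kl})$ and stationary law $(\pi_k)$. Given the states, the shifts $\mu_i$ are independent. We have $\mu_i=0$ if $\theta_i=0$, and $\mu_i$ has density $h_k$ on the half-line of sign $k$ if $\theta_i=k=\pm1$. The mean of $n$ OC observations is

$$X=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma/n),$$

with $\varepsilon$ independent of $(\theta,\mu)$. Let $f_k$ be the density of $X_i$ given $\theta_i=k$. For a rule $d=(d_1,\dots,d_m)$ with values in $\{0,\pm1\}^m$, put

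$$\mathrm{mMDR}_k(d)=\frac{\sum_i\Pr(\theta_i=k,d_i\ne k)}{\sum_i\Pr(\theta_i=k)},\qquad \mathrm{EFD}(d)=\sum_i\Pr(\theta_i=0,d_i\ne0).$$

Fix $\alpha_{\pm1}\in(0,1)$. Let $V$ be the infimum of the EFD over all rules with $\mathrm{mMDR}_k\le\alpha_k$ for $k=\pm1$. Let $q_k$ be the $\alpha_k$-quantile of $|\mu_i|$ given $\theta_i=k$. We use the following conditions.

**(C1)** The chain is stationary and all $a_{kl}>0$. The matrix $\Sigma=(\sigma_{ij})$ has unit diagonal and eigenvalues in $[1/K,K]$.

**(C2)** Each $h_k$ is bounded, and is continuous and positive near $kq_k$.

**(C3)** Each $h_k$ has a finite fourth moment. For some $\kappa\ge0$, it satisfies $h_k(u)\ge c\min(|u|,1)^\kappa e^{-Cu^2}$ on its half-line.

Exponential and half-normal densities satisfy (C2) and (C3) with $\kappa=0$. Gamma densities with location zero and shape at least one satisfy them with $\kappa$ equal to the shape minus one.

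Limits are taken as $n\to\infty$ with $\mathcal T,h_k,\alpha_k,K$ fixed, while $m$ and $\Sigma$ may depend on $n$. Positive constants $c,C$ depend only on the fixed quantities and may change from line to line.

Our benchmark is the marginal rule. It sets $d_i=k$ when $kX_i>t_k$, where $\Pr(kX_i\le t_k\mid\theta_i=k)=\alpha_k$. Since $t_k\to q_k>0$, this rule is well defined for large $n$. By the Neyman–Pearson lemma, it is then optimal among rules that examine each stream separately. Its EFD is

$$V^0=m\pi_0(\beta_1+\beta_{-1}),\qquad \beta_k=1-\Phi(\sqrt n\,t_k)=\exp\{-nq_k^2/2+o(n)\}.$$

We call $V^0/V$ the *saving*.

### 2.2 The Saving of the Oracle Procedure

#### 2.2.1 Uncorrelated Errors

Let $\tilde a_{kl}=\pi_la_{lk}/\pi_k$ be the transition probabilities of the reversed chain. Define

$$D_k=\sum_la_{kl}\log\frac{a_{kl}}{a_{0l}}+\sum_l\tilde a_{kl}\log\frac{\tilde a_{kl}}{\tilde a_{0l}}.$$

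**Theorem 1.** *If (C1) and (C2) hold and $\Sigma$ is the identity, then*

$$V=\{1+o(1)\}\,m\pi_0\sum_{k=\pm1}\beta_k\exp\{-(1-1/m)D_k\}.$$

The factor saved in each direction is thus bounded. In the limit, it depends on neither the shift densities nor the levels.

#### 2.2.2 Correlated Errors

The following reasoning suggests what to expect. A positive false discovery requires an error $\varepsilon_i$ of about $q_1$. Such an error displaces stream $j$ by $q_1\sigma_{ij}$. If stream $j$ is nevertheless observed near zero, there are two explanations. Its remaining error may have cancelled the displacement, which has probability about $\exp(-cn\sigma_{ij}^2)$. Or it may have shifted by the opposite amount, which has probability polynomial in $1/n$. The likelier explanation limits the evidence that stream $j$ can supply. We therefore define

$$G=\frac1m\sum_{i=1}^mg_i,\qquad g_i=\sum_{j\ne i}\min(\log n,\,n\sigma_{ij}^2).$$

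This expression has the form of the ideal risk of Donoho and Johnstone (1994), applied to the rows of $\Sigma$.

**Theorem 2.** *Assume (C1)–(C3). For all large $n$, uniformly in $m$ and $\Sigma$,*

$$cG-C\le\log(V^0/V)\le C(G+1).$$

In particular, the exponential rate of the EFD is unchanged if and only if $G=o(n)$. This holds whenever $\sigma_{ij}=r_{|i-j|}$ for a fixed sequence satisfying (C1), by dominated convergence.

Many tiny correlations can do much more. Take $m\ge n$ and $\Sigma=I_m+H/(2\sqrt{m-1})$, where $H$ is a symmetric conference matrix: it has zero diagonal, other entries $\pm1$, and $H^2=(m-1)I_m$. Then every correlation tends to zero, but $G=n/4$ and the saving is exponential.

The procedure of He et al. (2024) computes posterior probabilities $H_i^k$ and uses multipliers $\lambda_{\pm1}$. It flags stream $i$ when $\max_{k=\pm1}\lambda_kH_i^k\ge H_i^0$, in the maximizing direction.

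**Corollary 1.** *Assume (C1)–(C3), and let the $H_i^k$ be computed by the forward-backward recursion, as if the errors were uncorrelated. For large $n$ and any multipliers that meet both constraints, this procedure has $\mathrm{EFD}\ge cV^0\ge e^{cG-C}V$.*

Some condition like (C3) is needed in Theorem 2. If the cancelling shifts cannot occur, correlation has a larger effect.

**Proposition 1.** *Assume (C1) and (C2). Suppose that $\sigma_{i,i+l}=r$ for all $i\le m-l$, where $r$ and $l\le m/2$ are fixed. If neither $-rq_1$ nor $rq_{-1}$ lies in the support of $\mu_i$, then $V^0/V\ge e^{cn}$ for large $n$.*

### 2.3 The Quiet-Neighbor Procedure

For a set $A$ of streams with $i\notin A$, let $R_i^2(A)$ be the squared multiple correlation of $\varepsilon_i$ with $(\varepsilon_j)_{j\in A}$. Put $\tau_i(A)=R_i^2(A)/\{1-R_i^2(A)\}$ and

$$\gamma_{i,x}(B)=\frac12\min_{A\subset B}\big\{|B\setminus A|\log n+nx^2\tau_i(A)\big\}.\tag{1}$$

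This is a criterion of the type of Schwarz (1978). It prices the cheapest way for all streams in $B$ to stay near zero when $\varepsilon_i=x$. With $N=\{j:\theta_j=0\}$, define

$$\Gamma_k=\frac1m\sum_{i=1}^m\mathrm E\{\gamma_{i,q_k}(N)\mid\theta_i=k\}.$$

We now consider stationary errors.

**(C4)** $\sigma_{ij}=r_{|i-j|}$ for a fixed absolutely summable sequence with $r_l\ne0$ for some $l\ge1$. With $g=2\sum_{l\ge1}\min(\log n,nr_l^2)$ and $J=\lceil g/\sqrt{\log n}\rceil$, we have $m/J\to\infty$ and $n\sum_{l>J}r_l^2=o(g)$.

**The Quiet-Neighbor Procedure**

1. For each $i$, form $\widehat N_i=\{j:0<|j-i|\le2J,\ \sqrt n|X_j|\le(\log n)^{1/8}\}$.
2. Compute $S_{ik}=\log\{f_k(X_i)/f_0(X_i)\}+\gamma_{i,q_k}(\widehat N_i)$ for $k=\pm1$.
3. Set $d_i=k$ if $S_{ik}>s_k$, where $s_k$ is chosen so that $\mathrm{mMDR}_k=\alpha_k$. Otherwise set $d_i=0$.

For large $n$, the two directions never conflict in step 3.

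**Theorem 3.** *Assume (C1)–(C4) with $\kappa=0$. Then $\Gamma_k\asymp G\sim g$, and*

$$V=m\pi_0\sum_{k=\pm1}\beta_k\exp[-\{1+o(1)\}\Gamma_k].$$

*The EFD of the quiet-neighbor procedure has the same expansion.*

**Corollary 2.** *Assume (C1)–(C3) with $\kappa=0$, and let $m\ge n$ and $\sigma_{ij}=r_{|i-j|}$. Condition (C4) holds in each of the following cases.*

*(a) If $r_l\neq0$ for finitely many $l\ge1$, and for at least one, then $\Gamma_k\sim\nu_k\log n$. With $\tilde{\mathcal T}=(\tilde a_{kl})$,*

$$\nu_k=\frac12\sum_{l\ge1:\,r_l\ne0}\{(\mathcal T^l)_{k0}+(\tilde{\mathcal T}^l)_{k0}\}.$$

*(b) If $r_l=\rho^l$ with $0<|\rho|<1$, then*

$$\log\frac{V^0}{V}\sim\frac{\pi_0(\log n)^2}{2\log(1/|\rho|)}.$$

*(c) If $|r_l|\asymp l^{-\zeta}$ with $\zeta>1$, then $\log(V^0/V)\asymp n^{1/(2\zeta)}(\log n)^{1-1/(2\zeta)}$.*

*In cases (a) and (b), the second term of $S_{ik}$ may be replaced by $\frac12\log n$ times the number of $j\in\widehat N_i$ with $n\sigma_{ij}^2\ge1$.*

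In the two most familiar cases, then, it suffices to count the correlated neighbors that are quiet. In case (a), the sizes of the nonzero correlations do not affect the leading term.

## 3 Numerical Illustrations

He et al. (2024) used the following matrices for independent, moderately dependent and strongly dependent states, ordered as $0,1,-1$:

$$\mathcal T_1=\frac13\begin{pmatrix}1&1&1\\1&1&1\\1&1&1\end{pmatrix},\quad \mathcal T_2=\begin{pmatrix}.6&.2&.2\\.25&.5&.25\\.25&.25&.5\end{pmatrix},\quad \mathcal T_3=\begin{pmatrix}.8&.1&.1\\.15&.7&.15\\.15&.15&.7\end{pmatrix}.$$

Table 1 evaluates our formulas; it is not a simulation. The last two columns assume the conditions of Corollary 2.

**Table 1:** Asymptotic value of $V/V^0$ for large $m$. Exponents are correct to leading order.

| Matrix | $\pi_0$ | Uncorrelated errors | Only $r_1\ne0$ | $r_l=0.5^l$ |
|---|---|---|---|---|
| $\mathcal T_1$ | $1/3$ | $1$ | $n^{-1/3}$ | $e^{-0.240(\log n)^2}$ |
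| $\mathcal T_2$ | $5/13$ | $0.554$ | $n^{-1/4}$ | $e^{-0.277(\log n)^2}$ |
| $\mathcal T_3$ | $3/7$ | $0.096$ | $n^{-3/20}$ | $e^{-0.309(\log n)^2}$ |

With uncorrelated errors, stronger clustering gives fewer false discoveries. With nearest-neighbor correlation, the order is reversed for large $n$. Only IC neighbors reveal the error of a stream, and clustering leaves a faulty stream with fewer of them. Under autoregression, so many neighbors contribute that the transition matrix enters the leading term only through $\pi_0$.

## 4 Concluding Remarks

We have determined the order of the saving for all well-conditioned correlation matrices under (C1)–(C3), and its leading constant for regular stationary errors. The results have three limitations.

First, they are asymptotic in $n$, and we make no claim about their accuracy for very small samples.

Second, they assume known parameters. A saving of $e^{G}$ corresponds to moving the levels by only $O(G/n)$, so a data-driven version would need precise calibration.

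Third, the gamma densities simulated by He et al. (2024) have a minimum shift of $0.05$ and so violate (C3). Theorem 1 covers them, and Proposition 1 covers them under autoregressive errors. We have not determined the transition between Theorem 2 and Proposition 1 when the minimum shift shrinks with $n$.

## Appendix: Technical Proofs

### A.1 Preliminaries

We treat direction $k=1$ and drop it from $\alpha,q,t,\beta,\Gamma$; the other direction is symmetric. Throughout, $n$ is large.

Let $\iota$ be a uniformly chosen stream. Let $P$ and $Q$ be the laws given $\theta_\iota=1$ and $\theta_\iota=0$. By stationarity, $\iota$ is uniform under both. We write $P_i,Q_i$ for the laws given also $\iota=i$.

Call a test $\phi(\iota,X)\in[0,1]$ *valid* if $\mathrm E_P\phi\ge1-\alpha$, and let $\beta^*$ be the infimum of $\mathrm E_Q\phi$ over valid tests. Then $V\ge m\pi_0(\beta_1^*+\beta_{-1}^*)$. Each test that we construct is nonrandomized and vanishes unless $X_\iota>0$. It therefore combines with its mirror image into a rule that meets both constraints. So it suffices to bound $\beta^*$ from below and to construct such tests.

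Positivity of $\mathcal T$ gives the following fact.

**(M)** The probabilities of two state vectors that differ in $\ell$ places have ratio at most $C^\ell$. Hence the laws of $\theta_{-i}$ under $P_i$ and $Q_i$ have ratio in $[c,C]$, and $P_i(\theta_j=0)\ge c$ for $j\ne i$.

For fixed $i$, put $\sigma=(\sigma_{ji})_{j\ne i}$ and $\Xi=\Sigma_{-i,-i}-\sigma\sigma^T$. Since $\Xi^{-1}$ is a principal submatrix of $\Sigma^{-1}$, the eigenvalues of $\Xi$ lie in $[1/K,K]$. Also $\|\sigma\|^2\le K$, so $g_i\le Kn$. Write $\|y\|_*^2=y^T\Xi^{-1}y$ and

$$Y=X_{-i}-X_i\sigma=\mu_{-i}-\mu_i\sigma+\eta,\qquad \eta=\varepsilon_{-i}-\varepsilon_i\sigma\sim N(0,\Xi/n).$$

The vector $\eta$ is independent of $(\theta,\mu,\varepsilon_i)$. Hence $Y$ is independent of $X_i$ under $Q_i$, and also under $P_i$ given $\mu_i$.

We drop $i$ from $\tau$ and $\gamma$. The Sherman–Morrison formula and minimization of a quadratic form give

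$$\tau(A)=\sigma_A^T\Xi_{AA}^{-1}\sigma_A=\min\{\|\sigma-v\|_*^2:v_A=0\}.\tag{2}$$

Thus $\tau$ is increasing in $A$ and $\|\sigma_A\|^2/K\le\tau(A)\le K\|\sigma_A\|^2$. Consequently,

$$\tfrac12\sum_{j\in B}\min(\log n,nx^2\sigma_j^2/K)\le\gamma_x(B)\le\tfrac12\sum_{j\in B}\min(\log n,Knx^2\sigma_j^2).\tag{3}$$

By (1), adding one stream to $B$ increases $\gamma_x(B)$ by an amount in $[0,\frac12\log n]$.

Define

$$L=\frac{f_1(t)}{f_0(t)},\qquad \Lambda(x)=\log\frac{f_1(x)}{Lf_0(x)},\qquad W=\Lambda(X_\iota),\qquad c_n=\frac{h_1(q)}{nq},$$

and $F(s)=\{P(W\le s)-\alpha\}/c_n$. Fix a compact neighborhood $\mathcal X\subset[q/2,3q/2]$ of $q$, inside an open interval on which $h_1$ is continuous and positive.

**Lemma 1.** *Under (C1) and (C2), there is $c_0>0$ such that the following hold.*

1. *If $|\Lambda(x)|\le2c_0n$, then $x\in\mathcal X$. If $\Lambda(x)=o(n)$, then $x\to q$.*
2. *The $P$-density $p_n$ of $W$ satisfies $p_n(s)\asymp c_n$ for $|s|\le2c_0n$, and $p_n(s)\sim c_n$ uniformly for $s=o(n)$. Hence $|F(s)|\le C|s|$ for all $s$, and $F(s)=s\{1+o(1)\}$ for $s=o(n)$.*
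3. *We have $\beta\sim c_n/L$. Moreover, $Q(W>s)\le C\beta e^{-s}$ for $|s|\le c_0n$, and $Q(W>s)\sim\beta e^{-s}$ for $s=o(n)$.*
4. *Under $P_i$, given $X_i=x\in\mathcal X$, the law of $\theta_{-i}$ is unchanged. The error $\varepsilon$ remains independent of $\theta_{-i}$, and has density at most $C$ with respect to $N(0,\Sigma/n)$.*

*Proof.* By (C2), $f_1\to h_1$ uniformly on $\mathcal X$. The density in part 4 is $h_1(x-\varepsilon_i)/f_1(x)\le C$, which proves that part. It follows that $\Lambda'(x)=n\mathrm E_P(\mu_\iota\mid X_\iota=x)=nx\{1+o(1)\}$ uniformly on $\mathcal X$. The function $\Lambda$ is increasing, $\Lambda(t)=0$, $t\to q$ and $p_n(\Lambda(x))=f_1(x)/\Lambda'(x)$. These facts give parts 1 and 2. Part 3 follows from $Q(W>s)=L^{-1}\int_s^\infty e^{-w}p_n(w)\,dw$ and $\beta=Q(W>0)$. ∎

### A.2 Proof of Theorem 1

Here $(\iota,X_{-\iota})$ is independent of $X_\iota$ under both $P$ and $Q$. Its log-likelihood ratio $U$ is bounded, by (M). The optimal test is $1\{W+U>s\}$, where $\mathrm E_PF(s-U)=0$. Thus $s$ is bounded, and Lemma 1 gives $s=\mathrm E_PU+o(1)$ and

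$$\beta^*\sim\beta e^{-s}\mathrm E_Qe^U=\beta e^{-s}.$$

Now $\mathrm E_PU$ is the average over $i$ of the Kullback–Leibler divergence between the laws of $X_{-i}$ under $P_i$ and $Q_i$. This divergence is at most that of $\theta_{-i}$. By the Markov property, the latter equals the divergence of the adjacent states.

The divergence is also at least that of the adjacent observations. These converge in law to the adjacent shifts, whose signs are the adjacent states. By lower semicontinuity, the two bounds agree in the limit. Each of the two sums in $D_1$ arises for $m-1$ streams, so $\mathrm E_PU=(1-1/m)D_1+o(1)$. ∎

### A.3 Three Lemmas

The first lemma is a change of measure. It explains an observation from a faulty stream as an IC observation with different shifts at the neighbors. Let $\xi=(\xi_j)$ be auxiliary independent uniform variables on $(0,1)$.

**Lemma 2.** *Fix $M>q$. For each $i$ and $u\in(0,M]$, let $\delta_u$ and $Z'$ be functions of $(\mu_{-i},\xi)$ such that $\mu'=\mu_{-i}-u\sigma+\delta_u$ satisfies*

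$$\mathrm E_{Q_i}\varphi(\mu_{-i})\ge\mathrm E_{P_i}\{\varphi(\mu')e^{-Z'}\}\quad\text{for all }\varphi\ge0.\tag{4}$$

*Let $Z\ge0$ be a function of $(\iota,\mu_{-\iota},\eta,\xi)$ with $Z\ge Z'+\frac n2\|\delta_u\|_*^2-n\delta_u^T\Xi^{-1}\eta$ for all such $u$. Then, for every $s$,*

$$\beta^*\ge L^{-1}e^{-s}\{P(W+Z\le s,\ \mu_\iota\le M)-\alpha\}.\tag{5}$$

*Moreover, there is $c_1=c_1(M)\in(0,c_0]$ such that, for $0\le s\le c_1n$,*

$$\beta^*\ge\{1+o(1)\}\beta e^{-s}\{\mathrm E_PF(s-Z)-o(1)\}.\tag{6}$$

*Proof.* Apply (4), and then translate $\eta$ by $\delta_u$ conditionally on $(\mu_{-i},\xi)$. For $\varphi\ge0$, this gives

$$\mathrm E_{Q_i}\varphi(Y)\ge\mathrm E_{P_i}\Big\{\varphi(\mu'+\eta-\delta_u)\,e^{-Z'+n\delta_u^T\Xi^{-1}\eta-\frac n2\|\delta_u\|_*^2}\Big\}\ge\mathrm E_{P_i}\{\varphi(Y)e^{-Z}\mid\mu_i=u\}.$$

Under $Q_i$, the variable $X_i$ is independent of $Y$ and has density

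$$f_0(x)=L^{-1}e^{-\Lambda(x)}\int h_1(u)f_0(x-u)\,du.$$

Write a test as a function of $(i,x,Y)$, and integrate the preceding inequality over $x$ and $u\le M$. We obtain $\mathrm E_Q\phi\ge L^{-1}\mathrm E_P(\phi e^{-W-Z};\mu_\iota\le M)$. For valid $\phi$, this implies (5).

For small $c_1$, the event $W\le c_1n$ forces $X_\iota\le(q+M)/2$. Hence $P(W\le s,\mu_\iota>M)\le e^{-n(M-q)^2/8}=o(c_n)$. Since $Z$ is independent of $W$ under $P$, (6) follows. ∎

Put $\omega=(\log n)^{1/8}$. For a set $\mathcal J$ of streams with $i\notin\mathcal J$, let $\widehat N=\{j\in\mathcal J:\sqrt n|X_j|\le\omega\}$.

**Lemma 3.** *For $B\subset\mathcal J$ and $x\in\mathcal X$,*

$$Q_i(\widehat N\supset B\mid X_i=x)\le\exp\{-(1-1/\omega)\gamma_x(B)+C\omega^3|\mathcal J|\}.$$

*Proof.* We have $X_{-i}=\mu_{-i}+x\sigma+\eta$. Condition on $\theta$, and let $A$ be the set of IC streams in $B$. Given also $\eta$, the streams in $B\setminus A$ fall in $\widehat N$ independently, each with probability at most $C\omega/\sqrt n$.

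The event $A\subset\widehat N$ implies $\sqrt n\|\eta_A+x\sigma_A\|\le\omega\sqrt{|\mathcal J|}$. If $\tau(A)>0$, the standard normal variable $-\sqrt n\,\sigma_A^T\Xi_{AA}^{-1}\eta_A/\sqrt{\tau(A)}$ is then at least $x\sqrt{n\tau(A)}-\omega\sqrt{K|\mathcal J|}$. In all cases,

$$Q_i(A\subset\widehat N\mid\theta,X_i=x)\le\exp\Big\{-\tfrac12\Big(x\sqrt{n\tau(A)}-\omega\sqrt{K|\mathcal J|}\Big)_+^2\Big\}.$$

Use $(a-b)_+^2\ge(1-1/\omega)a^2-\omega b^2$, multiply the two bounds, and maximize over $A$. ∎

**Lemma 4.** *Let $0\le g_i'\le c_0n$. Suppose that, whenever $g_i'>0$, there is an event $\mathcal A_i$ determined by $X$ such that*

$$Q_i(\mathcal A_i\mid X_i=x)\le e^{-g_i'},\qquad P_i(\mathcal A_i\mid X_i=x)\ge c\qquad(x\in\mathcal X).$$

*Then some valid test has $\mathrm E_Q\phi\le C\beta e^{-c\bar g'}$, where $\bar g'=m^{-1}\sum_ig_i'$.*

*Proof.* Take $\phi=1\{W+g_\iota'1_{\mathcal A_\iota}>s\}$ with $0\le s\le c_0n$. By Lemma 1,

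$$1-\mathrm E_P\phi=P(W\le s)-P(s-g_\iota'<W\le s,\ \mathcal A_\iota)\le\alpha+c_n(Cs-c\bar g').$$

So $\phi$ is valid when $s$ is a small constant multiple of $\bar g'$. Also,

$$\mathrm E_Q\phi\le Q(W>s)+m^{-1}\sum_ie^{-g_i'}Q(W>s-g_i')\le C\beta e^{-s}.\qquad∎$$

### A.4 Proof of Theorem 2

For each $i$, let $\mathcal J=\{j\ne i:n\sigma_j^2\ge\log n\}$. Put $b_j=\sqrt n\sigma_j$ for $j\notin\mathcal J$, and $b_j=0$ for $j\in\mathcal J$. Then $g_i=|\mathcal J|\log n+\|b\|^2$.

**Upper bound on the saving.** Take $M=2q$. In Lemma 2, set

$$\delta_{u,j}=\begin{cases}u\sigma_j,&j\notin\mathcal J,\\ \operatorname{sgn}(\mu_j-u\sigma_j)(1+\xi_j)/\sqrt n,&j\in\mathcal J,\end{cases}$$

with $\operatorname{sgn}0=1$. Outside $\mathcal J$, we have $\mu'=\mu$. On $\mathcal J$, we have $n^{-1/2}\le|\mu_j'|\le|\mu_j|+C$. The conditional density of $\mu'_{\mathcal J}$, given the coordinates outside $\mathcal J$, is at most $n^{|\mathcal J|/2}$.

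Under $Q_i$, the continuous part of the corresponding conditional law has density at least $c^{|\mathcal J|}\prod_{j\in\mathcal J}h(y_j)$ at $y$, where $h=h_1+h_{-1}$. The two laws of the outside coordinates have bounded ratio. Both statements follow from (M). By (C3), inequality (4) therefore holds with

$$Z'=C+C\sum_{j\in\mathcal J}(\log n+\mu_j^2).$$

Furthermore, $n\|\delta_u\|_*^2\le Cg_i$ and

$$|n\delta_u^T\Xi^{-1}\eta|\le M\sqrt n\,|b^T\Xi^{-1}\eta|+2\sqrt n\sum_{j\in\mathcal J}|(\Xi^{-1}\eta)_j|.$$

Adding these bounds gives an admissible $Z$ with $\mathrm E_PZ\le C(1+G)$.

Let $s=C_2(1+G)$ with $C_2$ large. If $s\le c_1n$, Lemma 1 and Markov's inequality give

$$\mathrm E_PF(s-Z)\ge F(s/2)P(Z\le s/2)-C\,\mathrm E_PZ\ge1.$$

Then (6) yields $\beta^*\ge c\beta e^{-s}$.

Otherwise, $1+G\ge cn$. We have $P(\mu_\iota\le M)>\alpha$, $1\le L\le e^{Cn}$, $W\le nX_\iota^2/2$ and $\mathrm E_PZ\le Cn$. Applying (5) with $s$ a large multiple of $n$ gives $\beta^*\ge e^{-Cn}\ge\beta e^{-C'(1+G)}$.

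**Lower bound on the saving.** We verify the hypothesis of Lemma 4 with $g_i'=cg_i$ when $g_i$ exceeds a large constant, and $g_i'=0$ otherwise. This gives $\mathrm E_Q\phi\le C\beta e^{-cG}$, as required.

*Case 1: $|\mathcal J|\log n\ge g_i/2$.* By (M) and part 4 of Lemma 1, $\mathrm E_{P_i}(|\widehat N|\mid X_i=x)\ge2c_2|\mathcal J|$ for a constant $c_2>0$. So $\mathcal A_i=\{|\widehat N|\ge c_2|\mathcal J|\}$ has conditional $P_i$-probability at least $c_2$.

By (3), $\gamma_x(B)\ge c|B|\log n$ for $B\subset\mathcal J$. Lemma 3, a union bound over $B$, and $\omega^3=o(\log n)$ give $Q_i(\mathcal A_i\mid X_i=x)\le e^{-c|\mathcal J|\log n}$.

*Case 2: $\|b\|^2\ge g_i/2$.* We use a redescending score, as in robust statistics. Let $R=(2q+1)\sqrt{\log n}$ and $\psi(y)=\operatorname{sgn}(y)\,(R-||y|-R|)_+$. This function is 1-Lipschitz, equals $y$ on $[-R,R]$, and vanishes outside $[-2R,2R]$. Put

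$$\Psi(y)=\sum_jb_j\{\psi(\sqrt n\,y_j)-\mathrm E_{Q_i}\psi(\sqrt n\,Y_j)\}.$$

We claim that

$$\mathrm E_{Q_i}e^{\lambda\Psi(Y)}\le e^{C\lambda^2\|b\|^2}\quad\text{for all real }\lambda.\tag{7}$$

First note that $\mathrm E_{Q_i}[\exp\{c\psi(\sqrt nY_j)^2\}\mid\theta]\le2$. For an IC stream, this holds because $|\psi(\sqrt nY_j)|\le\sqrt n|\eta_j|$. For a faulty stream, $|\psi|\le R$ and $\psi\ne0$ with probability at most $CR/\sqrt n$. Now split $\Psi=\Psi(Y)$ into three terms.

- Given $\mu$, the term $\Psi-\mathrm E(\Psi\mid\mu)$ is a centered $\sqrt K\|b\|$-Lipschitz function of a standard normal vector. Such a function has a moment generating function bounded by $e^{K\lambda^2\|b\|^2/2}$ (Boucheron et al. 2013, Chapter 5).
- Given $\theta$, the term $\mathrm E(\Psi\mid\mu)-\mathrm E(\Psi\mid\theta)$ is a sum of independent centered variables. By Jensen's inequality and the bound just noted, the $j$th is sub-Gaussian with variance proxy $Cb_j^2$.
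- The term $\mathrm E(\Psi\mid\theta)$ is centered and has the form $\sum_jb_jm_j(\theta_j)$ with $|m_j|\le C$. Reveal the states outward from $i$. By geometric mixing of the chain and its reversal, the $j$th martingale increment is at most $C\sum_l|b_l|\varrho^{|l-j|}$ for some $\varrho<1$. The squares of these bounds sum to at most $C\|b\|^2$, so Azuma's inequality applies.

Multiplying the three bounds proves (7).

Now work under $P_i$ given $\mu_i=u\in[q/4,2q]$. Put $Y^0=\mu_{-i}+\eta$, so that $Y=Y^0-u\sigma$. Then

$$\Delta:=\Psi(Y^0)-\Psi(Y)=u\sum_jb_j^2\int_0^1\psi'(\sqrt nY_j^0-zub_j)\,dz.$$

For an IC stream, the integrand equals 1 unless $\sqrt n|\eta_j|>\sqrt{\log n}$. For a faulty stream, it is nonzero with probability $o(1)$. By (M), $\mathrm E\Delta\ge4c_3\|b\|^2$ for a constant $c_3>0$. Since $|\Delta|\le2q\|b\|^2$, we have $\Delta\ge2c_3\|b\|^2$ with probability at least $c_3/q$.

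By (M), the law of $Y^0$ is at most $C$ times the $Q_i$-law of $Y$. So (7) shows that $\Psi(Y^0)>c_3\|b\|^2$ has probability at most $Ce^{-c\|b\|^2}$. Therefore $\mathcal A_i=\{\Psi(Y)\le-c_3\|b\|^2\}$ has probability at least $c$ once $\|b\|^2$ exceeds a large constant.

Given $X_i=x\in\mathcal X$, the shift $\mu_i$ lies in $[q/4,2q]$ with probability tending to one. Also, $Y$ is independent of $X_i$ given $\mu_i$. Hence $P_i(\mathcal A_i\mid X_i=x)\ge c$. Finally, (7) gives $Q_i(\mathcal A_i\mid X_i=x)\le e^{-c\|b\|^2}$. ∎

### A.5 Proof of Theorem 3

Under (C4), we have $\log n\le g=o(n)$, $g_i\le g$ and $G\sim g$. By (3) and (M), $\Gamma\asymp g$. Write $\gamma=\gamma_q$, so that $0\le\gamma\le C_3g$ for a constant $C_3$. Let $\mathcal J=\{j:0<|j-i|\le2J\}$, and let $\mathcal J^c$ consist of the remaining streams other than $i$. Then $\omega^3|\mathcal J|=o(g)$.

**Step 1: localization.** We show that, uniformly in $i$ and $A\subset\mathcal J$,

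$$\tau(A\cup\mathcal J^c)=\tau(A)+o(\|\sigma_A\|^2+g/n).\tag{8}$$

Since $R_i^2\le1-1/K$, it suffices to prove this for $R_i^2(B)=\sigma_B^T\Sigma_{BB}^{-1}\sigma_B$. Let $y$ be the restriction of $\sigma$ to $\{j\in A:|j-i|\le J\}$. For $B=A$ and for $B=A\cup\mathcal J^c$, condition (C4) gives $\|\sigma_B-y\|^2=o(g/n)$. Hence

$$R_i^2(B)=y^T\Sigma_{BB}^{-1}y+o(\|y\|^2+g/n).$$

We now approximate the inverse by a polynomial, as in Demko et al. (1984). Fix $\epsilon>0$. By summability and the Weierstrass theorem, there are a truncation $\tilde\Sigma$ of $\Sigma$ to a fixed bandwidth and a fixed polynomial $p$ such that $\|\Sigma_{BB}^{-1}-p(\tilde\Sigma_{BB})\|\le\epsilon$ for all $B$. Since $J\to\infty$, the form $y^Tp(\tilde\Sigma_{BB})y$ eventually involves only streams in $\mathcal J$. It is then the same for both choices of $B$, which proves (8).

Let $A\subset N\cap\mathcal J$ attain the minimum defining $\gamma(N\cap\mathcal J)$, with ties broken by a fixed rule. Put $S=(N\cap\mathcal J)\setminus A$. We have $n\|\sigma_A\|^2\le Cg$, so (8) gives

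$$\tfrac12\{|S|\log n+nq^2\tau(A\cup\mathcal J^c)\}=\gamma(N\cap\mathcal J)+o(g).\tag{9}$$

By monotonicity of $\tau$, the left side is at least $\gamma(N)$, and $\gamma(N)\ge\gamma(N\cap\mathcal J)$. Therefore $U^*=\gamma(N\cap\mathcal J)$ satisfies $\mathrm E_PU^*=\Gamma+o(g)$.

**Step 2: no test does better.** Fix $\epsilon\in(0,1)$ and $M=(1+\epsilon)q$. Let $v$ attain the minimum in (2) for the set $A\cup\mathcal J^c$. It is supported on $\mathcal J\setminus A$ and satisfies $\|v\|\le C$. Let $\xi_S$ be $\xi$ with the coordinates outside $S$ set to zero. In Lemma 2, take

$$\delta_u=u(\sigma-v)-\xi_S/\sqrt n,\qquad\text{so that}\qquad\mu'=\mu_{-i}-uv-\xi_S/\sqrt n.$$

Condition on an event $\{N\cap\mathcal J=B\}$, which fixes $A$, $S$ and $v$. The map $(\mu_{-i},\xi_S)\mapsto\mu'$ is then one-to-one. It translates the faulty coordinates in $\mathcal J$. It replaces the zeros in $S$ by uniform variables on intervals of length $n^{-1/2}$. It leaves all other coordinates unchanged.

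Take densities with respect to the product of copies of (unit mass at zero) $+$ (Lebesgue measure). Let $p_P$ and $p_Q$ be the densities of $\mu_{-i}$ under $P_i$ and $Q_i$. The law of $\mu'$, restricted to this event, has density $n^{|S|/2}p_P(y)$ at an image $y'$ of $y$. By (M), (C2), and (C3) with $\kappa=0$,

$$\frac{p_P(y)}{p_Q(y')}\le\exp\Big\{C+C\sum_{j\in\mathcal J}(1+y_j^2)\Big\}.$$

Averaging the resulting inequalities over the $2^{|\mathcal J|}$ sets $B$ gives (4) with

$$Z'=\tfrac12|S|\log n+C+C\sum_{j\in\mathcal J}(1+\mu_j^2).$$

For $u\le M$, we also have

$$\sqrt n\|\delta_u\|_*\le M\sqrt{n\tau(A\cup\mathcal J^c)}+\sqrt{K|\mathcal J|},$$

$$|n\delta_u^T\Xi^{-1}\eta|\le M|n(\sigma-v)^T\Xi^{-1}\eta|+\sqrt n\sum_{j\in\mathcal J}|(\Xi^{-1}\eta)_j|.$$

The last bound has $L^2$ norm $O(\sqrt g+|\mathcal J|)=o(g)$. By (9) and the fourth moment condition, we may take $Z=(1+\epsilon)^2U^*+\mathcal R$, where $\mathcal R\ge0$ and $\mathrm E_P\mathcal R^2=o(g^2)$.

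Set $s=\mathrm E_PZ+\epsilon g$. Splitting at $|s-Z|=\sqrt{gn}$ and using Lemma 1, we get $\mathrm E_PF(s-Z)=\epsilon g+o(g)$. By (6), $\beta^*\ge\beta e^{-s}$. Letting $\epsilon$ decrease to zero gives $\beta^*\ge\beta e^{-\Gamma-o(g)}$.

**Step 3: the procedure attains the bound.** Put $U=\gamma(\widehat N)$ and $s=\mathrm E_PU^*-2\epsilon g$. Consider the test $\phi=1\{W+U>s\}$. We have

$$U\ge U^*-\tfrac12\log n\cdot\#\{j\in\mathcal J:\sqrt n|\varepsilon_j|>\omega\}.$$

Part 4 of Lemma 1 and Markov's inequality give, uniformly in $x\in\mathcal X$,

$$P(U<U^*-\epsilon g\mid X_\iota=x)\le C|\mathcal J|(\log n)e^{-\omega^2/2}/(\epsilon g)=o(1).$$

Since $U^*$ is independent of $W$ under $P$,

$$\begin{aligned}P(W+U\le s)&\le P(W+U^*\le s+\epsilon g)+P(U<U^*-\epsilon g,\ s-C_3g\le W\le s)\\&\le\alpha+c_n\{-\epsilon g+o(g)\}.\end{aligned}$$

Thus $\phi$ is valid.

If $\Lambda(x)=O(g)$, then $x\to q$, and so $\gamma_x(B)=\gamma(B)+o(g)$ uniformly in $B$. Summing Lemma 3 over the $2^{|\mathcal J|}$ values of $\widehat N$ gives $\mathrm E_Q(e^U\mid X_\iota=x)\le e^{o(g)}$. By Markov's inequality and Lemma 1,

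$$\mathrm E_Q\phi\le Q(W>s)+\int_{s-C_3g}^sL^{-1}e^{-w}p_n(w)\,e^{w-s+o(g)}\,dw\le\beta e^{-s+o(g)}.$$

The law of $W+U$ is continuous, so the threshold can be raised until the constraint holds with equality. This only removes false discoveries. The resulting test is that of the quiet-neighbor procedure, and it flags only when $W\ge-O(g)$, hence only when $X_\iota>0$. Letting $\epsilon$ decrease to zero completes the proof. ∎

### A.6 Proofs of the Corollaries and of Proposition 1

*Corollary 1.* The recursion gives $H_i^k\propto w_{ik}f_k(X_i)$, where $w_{ik}$ is the probability of $\theta_i=k$ given $X_{-i}$ in the model with uncorrelated errors. By (M), $c\le w_{ik}\le1$. Hence $d_\iota=1$ implies $W\ge-\log(\lambda_1L)-C$, and validity forces $-\log(\lambda_1L)\le C$.

It follows that every stream with $W\ge2C$ satisfies $\lambda_1H^1\ge H^0$ and is flagged. By Lemma 1, $\mathrm{EFD}\ge cm\pi_0\beta_1$. The same argument applies to the negative direction, so $\mathrm{EFD}\ge cV^0$. Theorem 2 gives the second inequality. ∎

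*Corollary 2.* In the three cases, $g$ has order $\log n$, $(\log n)^2$ and $n^{1/(2\zeta)}(\log n)^{1-1/(2\zeta)}$. The tail $n\sum_{l>J}r_l^2$ is eventually zero in (a), tends to zero in (b), and is $O\{g(\log n)^{1/2-\zeta}\}$ in (c). Also $J=o(n)=o(m)$. This verifies (C4) and proves (c).

By (3), uniformly in $B$,

$$\gamma(B)=\tfrac12\log n\cdot\#\{j\in B:n\sigma_j^2\ge1\}+o(g)$$

in cases (a) and (b). The error is eventually zero in (a), and is $O(\log n\log\log n)$ in (b). Taking expectations proves (a).

In (b), the count ranges over the lags up to $\log n/\{2\log(1/|\rho|)\}$ on both sides, and the probability of state $0$ tends to $\pi_0$ with the lag. This gives the stated constant. Finally, changing $U$ uniformly by $o(g)$ does not affect Step 3 of Subsection A.5. ∎

*Proposition 1.* Shrink $\mathcal X$ so that, for some $\delta_0>0$ and all $x\in\mathcal X$, the point $-rx$ is at distance at least $2\delta_0$ from the support of $\mu_i$. For $i\le m-l$, let $\mathcal A_i=\{|X_{i+l}|\le\delta_0\}$.

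Under $Q_i$ given $X_i=x$, this event requires $|\eta_{i+l}|\ge\delta_0$, so its probability is at most $2e^{-n\delta_0^2/2}$. Under $P_i$ given $X_i=x$, its probability is at least $c$, by (M) and part 4 of Lemma 1. Apply Lemma 4 with $g_i'=cn$ for these streams, which make up at least half of all streams. ∎
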